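\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Price of the Similarity Matrix in Clustering\\ High-Dimensional Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods cluster the rows of an $n_1\times n_2$ bipartite adjacency matrix $A$ through the similarity matrix $AA^\top$. \citet{braun} obtained exact recovery in this way at the optimal sparsity, under a lower bound on the non-zero singular values of the connectivity matrix. We determine how far this optimality extends. We consider the Bipartite Stochastic Block Model with a fixed number of approximately balanced communities, connection probabilities of a common order $p$, and $n_1p\le n_2^{-\gamma}$ for some $\gamma>0$. Nothing is assumed about singular values. Up to constants, we find the threshold for exact recovery from $A$ and, when $n_2\ge n_1^2$, the threshold for exact recovery from $AA^\top$ alone. Both are attained in polynomial time. They agree for every connectivity matrix if $n_1^3n_2p^4\lesssim\log n_1$, and this condition cannot be relaxed. In an example with two row and three column communities, every estimator based on $AA^\top$, whatever its running time, needs a density that is too large by a power of $n_2/(n_1\log n_1)$. The power can be arbitrarily close to $1/6$, and it cannot be larger.
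\end{abstract}

\section{Introduction}

In many bipartite networks one wants to cluster a moderate number $n_1$ of type I nodes (rows) that are linked to a much larger number $n_2$ of type II nodes (columns). A typical column then has too few edges to be classified. The usual response is to discard the columns and keep the similarity matrix $AA^\top$, which counts the common neighbours of each pair of rows. Spectral clustering of the rows, with or without diagonal deletion, depends on the data only through this matrix. So do $k$-means on the rows and its semidefinite relaxation.

Existing theory supports this reduction. For the Bipartite Stochastic Block Model (BiSBM) with sparsity $p$, \citet{braun} gives an exact recovery guarantee for the spectral method when $n_1n_2p^2\gtrsim\log n_1$, which is the minimax condition. The connectivity matrix $\Pi$ may be rank deficient there, so the usual spectral gap condition is partly removed. What remains is that the non-zero singular values of $\Pi$ must be of order $p$. For Gaussian mixtures, spectral clustering is optimal without a gap condition \citep{loffler}, and one might expect the same for the BiSBM.

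We show that this is false, and that no better use of the similarity matrix can repair it. For example, take
\begin{equation}\label{eq:intro}
n_2=n_1^2,\qquad p=n_1^{-11/10},\qquad \xi=n_1^{-1/4},\qquad
\Pi=\frac p4\begin{pmatrix}1+\xi&2-2\xi&3+\xi\\ 1-\xi&2+2\xi&3-\xi\end{pmatrix},
\end{equation}
with uniformly random labels. The only hypothesis of \citet{braun} that fails is the one on singular values. The rows can be clustered exactly from $A$ in polynomial time. Yet no function of $AA^\top$ is asymptotically better than a random guess.

\subsection{Main contributions}

We work with $K$ row and $L$ column communities, comparable connection probabilities and polynomially small expected column degrees (Assumptions \ref{ass:bal}--\ref{ass:dim}). To each pair of row communities we attach explicit signal-to-noise ratios $I_0,I_1,\dots$, where $I_j$ concerns the common neighbours of $j+1$ rows. All thresholds below are up to constant factors.
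\begin{itemize}
\item When $n_2\ge n_1^2$, exact recovery from $AA^\top$ is possible if and only if $I_0+I_1\gtrsim\log n_1$ for every pair. The lower bound is our main result. It is information-theoretic and holds for each $\Pi$.
\item Exact recovery from $A$ is possible if and only if $I_0+\dots+I_{L-1}\gtrsim\log n_1$ for every pair. One polynomial-time algorithm, which needs to know only the scale of $\Pi$, attains both thresholds.
\item When $n_2\ge n_1^2$, we find the sparsity level at which the similarity matrix starts to lose information, and the exponent of the largest possible loss.
\end{itemize}

\subsection{Related work}

\paragraph{Bipartite graphs and spectral clustering.} Diagonal deletion for unbalanced bipartite graphs was analysed by \citet{florescu} and \citet{cai}. The condition $n_1n_2p^2\gtrsim\log n_1$ is due to \citet{ndaoud}. \citet{brauntyagi} extended it to several communities and proved a matching minimax lower bound with two communities on each side. Further guarantees are given by \citet{braun} and \citet{qing}. A worst-case lower bound of this kind does not say whether a method is optimal for a given $\Pi$, and the effect studied here does not occur with two column communities. \citet{zhou} obtain optimal rates for a given $\Pi$ in the different regime where the columns can be clustered too.

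\paragraph{Information in similarity matrices.} For hypergraph block models of logarithmic degree, \citet{gaudio} study recovery from the similarity matrix, and \citet{bresler} show that the hypergraph can be reconstructed from it. For general planted hypergraphs, pairwise statistics may carry no signal at all \citep{feldman}. This cannot happen in the BiSBM, where distinct communities always differ at the pairwise level, see \eqref{eq:eps}. The closest total variation estimates are those of \citet{bubeck} and \citet{brennan}, who compare a whole Gram matrix with a matrix of independent entries. In the Gaussian case this requires $n_2\gg n_1^3$. We compare two Gram matrices whose laws differ in one row label, which allows much smaller $n_2$. We know of no earlier bound that separates recovery from $AA^\top$ and recovery from $A$ in the BiSBM.

Several of our tools are borrowed. Bounding a distance through a Poisson score function is in the spirit of \citet{khj}. Controlling high moments of a finite mixture by low ones is standard, see \citet{wu}. Splitting the nodes before a low-rank projection goes back to \citet{mcsherry}.

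\subsection{Notations}

Limits are taken as $n_1\to\infty$, and inequalities are meant for $n_1$ large enough. The constants $c,C,c_1,C_1,\dots$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters $K,L,R,\alpha,\gamma$ introduced below. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $U+i$ for $U\cup\{i\}$. Throughout,
\[
\lambda=n_1p,\qquad d=n_1n_2p^2 .
\]

\section{Model and algorithm description}

\subsection{The Bipartite Stochastic Block Model}

Let $K,L\ge2$. The rows have labels $z\in[K]^{n_1}$, which define communities $\calC_1,\dots,\calC_K$, and the columns have labels $y\in[L]^{n_2}$. Given the labels, the entries $A_{il}$ are independent Bernoulli variables with means $\Pi_{z_iy_l}$. We fix $\alpha\ge2$ and $\gamma>0$.

\begin{assumption}[Approximately balanced communities]\label{ass:bal}
Each $\calC_k$ has at least $n_1/(\alpha K)$ elements. The column labels are i.i.d.\ with $\prob(y_l=\ell)=\omega_\ell\ge1/(\alpha L)$.
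\end{assumption}

\begin{assumption}[Comparable probabilities]\label{ass:comp}
We have $\Pi_{k\ell}=p\,\theta_k(\ell)$ with $\theta_k(\ell)\in[1/\alpha,1]$.
\end{assumption}

\begin{assumption}[Sparse columns]\label{ass:dim}
We have $n_2\ge n_1$ and $\lambda\le n_2^{-\gamma}$.
\end{assumption}

These assumptions are in force throughout. The profiles $\theta_k$ are distinct and may depend on $n_1$ in any way. The misclustering rate $r(\hat z,z)$ is the fraction of wrong labels, minimized over permutations of $[K]$. An estimator achieves \textbf{exact recovery} if $\inf_z\prob_z(r(\hat z,z)=0)\to1$, where $z$ ranges over the labelings allowed by Assumption \ref{ass:bal}. We call exact recovery \textbf{impossible} from an observation if this infimum tends to $0$ for every estimator based on it. In the lower bounds, estimators may be randomized and may know $\Pi$ and $\omega$.

For a non-empty set $T$ of rows, let $G_T=\sum_l\prod_{i\in T}A_{il}$ be its number of common neighbours. Put $G^{(R)}=(G_T)_{1\le|T|\le R}$. Observing $G^{(2)}$ is the same as observing $AA^\top$, diagonal included.

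For a function $\varphi$ on $[L]$, write $\av{\varphi}=\sum_\ell\omega_\ell\varphi(\ell)$. Given $a\ne b$ in $[K]$, set $\delta=\theta_b-\theta_a$ and, for $j\ge0$,
\begin{equation}\label{eq:I}
\tau_j=\max_{k_1,\dots,k_j\in[K]}\big|\av{\delta\,\theta_{k_1}\cdots\theta_{k_j}}\big|,\qquad
I_j=I_j(a,b)=n_2p\,\lambda^j\tau_j^2 .
\end{equation}
The signal-to-noise ratio of order $R$ is
\[
\SNR_R=\min_{a\ne b}\ \sum_{j=0}^{R-1}I_j(a,b).
\]
Let $\epsilon=\max_\ell|\delta(\ell)|\le1$. Since $\av{\delta^2}=\av{\delta\theta_b}-\av{\delta\theta_a}$, we have
\begin{equation}\label{eq:eps}
\tau_j\le\epsilon\ \text{ for all } j,\qquad \epsilon^2\lesssim\tau_1,\qquad d\epsilon^4\lesssim I_1 .
\end{equation}
So $\tau_1$ may be as small as $\epsilon^2$ while $\tau_2$ is as large as $\epsilon$. This is the source of the gap.

\subsection{Algorithm description}

Algorithm \ref{alg} first computes a rough spectral partition of some reference rows. It then describes every other row by its common neighbours with the reference groups. The rough partition does not have to separate the communities that are close to each other.

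\begin{algorithm}[hbt!]
\caption{Clustering from common neighbours of order $R$}\label{alg}
\textbf{Input:} $K$, $p$, an integer $R\ge2$, and $G^{(R)}$.
\begin{algorithmic}[1]
\State Assign the rows independently and uniformly to five sets $W_1,\dots,W_5$. Run Steps 2--4 for $(V,V')=(W_1,W_2)$ and for $(V,V')=(W_3,W_4)$.
\State Let $\hat B$ be a best rank-$K$ approximation of $B=(AA^\top)_{V\times V'}$. Partition $V$ into $V_1,\dots,V_K$ by applying a constant-factor approximation of $k$-means to the rows of $\hat B$.
\State For $0\le j<R$ and $\bm\in[K]^j$, let $V(\bm)$ be the set of tuples of distinct rows in $V_{m_1}\times\dots\times V_{m_j}$. For $i\notin V\cup V'$, compute
\[
F_i(\bm)=\sigma_j^{-1}\sum_{(i_1,\dots,i_j)\in V(\bm)}G_{\{i,i_1,\dots,i_j\}},\qquad \sigma_j^2=n_2p\lambda^j+\log n_1 .
\]
\State Divide the vectors $F_i$ into $K$ groups by single linkage in the supremum norm.
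\State Combine the two partitions by merging groups that share a row of $W_5$.
\end{algorithmic}
\textbf{Output:} A partition of the rows.
\end{algorithm}

\paragraph{Computational complexity.} For fixed $K$ and $R$, every step takes polynomial time. In Step 2 it is enough to try all $K$-tuples of rows as centres.

\section{Main results}

Our first result is the lower bound for the similarity matrix.

\begin{theorem}\label{thm:gram}
Suppose that Assumptions \ref{ass:bal}--\ref{ass:dim} hold and $n_2\ge n_1^2$.
\begin{enumerate}
\item There is $c_1>0$ such that exact recovery from $AA^\top$ is impossible if $\SNR_2\le c_1\log n_1$.
\item If $K=2$, $\SNR_2\to0$ and $z$ is uniform on $[2]^{n_1}$, then $\E\,r(\hat z,z)\to1/2$ for every estimator $\hat z$ based on $AA^\top$.
\end{enumerate}
\end{theorem}

This does not follow from a computation of $\E AA^\top$. Each column leaves a clique in the similarity matrix, so an estimator could try to read off higher-order statistics from triangles and larger subgraphs. The theorem rules this out.

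\begin{theorem}\label{thm:full}
Under Assumptions \ref{ass:bal}--\ref{ass:dim}, there is $c_2>0$ such that the following hold.
\begin{enumerate}
\item Exact recovery from $A$ is impossible if $\SNR_L\le c_2\log n_1$.
\item If $R\ge3$ and $d\ge n_1^{4R}$, exact recovery from $G^{(R)}$ is impossible if $\SNR_R\le c_2\log n_1$.
\end{enumerate}
\end{theorem}

All three conditions for the impossibility of exact recovery are tight up to constants.

\begin{theorem}\label{thm:alg}
Under Assumptions \ref{ass:bal}--\ref{ass:dim}, for every $R\ge2$ there is $C_1$ such that Algorithm \ref{alg} achieves exact recovery if $\SNR_R\ge C_1\log n_1$.
\end{theorem}

To compare the thresholds, take $K=2$, $L\ge3$, uniform $\omega$, a sequence $\xi\to0$, and
\begin{equation}\label{eq:ex}
\theta_{1}(\ell),\ \theta_2(\ell)=\frac1{L+1}\left(\ell\pm\xi(-1)^{\ell-1}\binom{L-1}{\ell-1}\right).
\end{equation}
Here $\delta$ is a finite difference of order $L-1$. It is orthogonal to $\ell^j$ for $j\le L-2$, but not for $j=L-1$. A product of $j$ profiles equals $(\ell/(L+1))^j+O(\xi)$. Hence $\tau_0=0$, $\tau_j\lesssim\xi^2$ for $1\le j\le L-2$, and $\tau_{L-1}\asymp\xi$. Together with \eqref{eq:eps}, this gives
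\begin{equation}\label{eq:exsnr}
\SNR_{L-1}\asymp d\xi^4,\qquad \SNR_L\asymp d\xi^4+d\lambda^{L-2}\xi^2 .
\end{equation}
Example \eqref{eq:intro} is the case $L=3$, with $\SNR_2\asymp n_1^{-1/5}$ and $\SNR_3\asymp n_1^{1/5}$.

\begin{corollary}[Where the loss starts]\label{cor:start}
Let Assumptions \ref{ass:bal}--\ref{ass:dim} hold and put $M=n_1^3n_2p^4$.
\begin{enumerate}
\item If $L=2$ or $M\lesssim\log n_1$, then Algorithm \ref{alg} with $R=2$ achieves exact recovery whenever $\SNR_L\ge C\log n_1$. So the similarity matrix loses at most a constant factor, for every $\Pi$.
\item If $n_2\ge n_1^2$ and $M/\log n_1\to\infty$, there is a $2\times3$ matrix $\Pi$ for which exact recovery is achievable from $A$ in polynomial time and impossible from $AA^\top$. If $M/\log^2n_1\to\infty$, then $\Pi$ can be chosen so that the conclusion of Theorem \ref{thm:gram}(2) also holds.
\end{enumerate}
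\end{corollary}

For given profiles, let $p_R$ be the value of $p$ at which $\SNR_R=\log n_1$. Multiplying $p$ by $t\ge1$ multiplies $\SNR_R$ by at least $t$. So, within the range of the theorems and up to constants, $p_2$ is the critical density for $AA^\top$ and $p_L$ is the critical density for $A$.

\begin{corollary}[The largest loss]\label{cor:loss}
Let $n_2\ge n_1^2$ and $\kappa=n_2/(n_1\log n_1)$. If Assumptions \ref{ass:bal}--\ref{ass:dim} hold at $p=p_2$, then $p_2/p_L\lesssim\kappa^{1/6}$. For every $\nu\in(0,1/6)$ there is an example with $K=2$ and $L=3$, satisfying these assumptions for some $\alpha$ and $\gamma$, in which $p_2/p_L\ge\kappa^{1/6-\nu}$.
\end{corollary}

\begin{remark}
Common neighbours of $L$ rows always suffice to reach the threshold for $A$, and $L$ cannot be lowered. Indeed, take \eqref{eq:ex} with $\lambda=1/n_1$, $d=n_1^{4L}$ and $\xi=n_1^{-L}$. Then $\SNR_{L-1}\asymp1$ and $\SNR_L\asymp n_1^{L+2}$, so exact recovery is achievable from $G^{(L)}$ and impossible from $G^{(L-1)}$.
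\end{remark}

\begin{remark}
We do not obtain sharp constants, and we do not determine the threshold for $AA^\top$ for all $\Pi$ when $n_2<n_1^2$. The separation itself persists for $n_2=n_1^\beta$ with any $\beta>3/2$, see Remark \ref{rem:32}.
\end{remark}

\section{Proof of Theorems \ref{thm:gram} and \ref{thm:full}}

We change the label of one row and split the resulting change of distribution in two. The first part is small even for an observer of $A$. The second part may be large, but it is hidden by the fluctuations in the numbers of columns of low degree.

\subsection{Notations and preliminary results}

Fix a labeling $z$, a pair $a\ne b$ attaining the minimum in the relevant $\SNR$, and a row $i\in\calC_a$. Let $z^{(i)}$ be obtained by moving $i$ to community $b$. The letters $U,T$ denote subsets of $[n_1]\setminus\{i\}$, and $u=|U|$.

For a non-empty $S\subseteq[n_1]$, let $N_S$ be the number of columns whose neighbourhood is exactly $S$, and let $w_S=\E_zN_S$. Under every labeling,
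\begin{equation}\label{eq:w}
\E N_S\ge\tfrac12n_2(p/\alpha)^{|S|}.
\end{equation}
The columns are i.i.d., so $A$ can be generated from $N=(N_S)$ by ordering the columns at random. Every estimator is therefore a randomized function of $N$.

Passing from $z$ to $z^{(i)}$ adds some amount $g_U$ to $w_{U+i}$ and, if $U\neq\emptyset$, subtracts it from $w_U$. For any family $h=(h_U)$, put
\[
\hat h_T=\sum_{U\supseteq T}h_U,\qquad\text{so that}\qquad h_U=\sum_{T\supseteq U}(-1)^{|T|-u}\,\hat h_T .
\]
Since $\hat g_T$ is the change in $\E G_{T+i}$,
\begin{equation}\label{eq:ghat}
\hat g_T=n_2p^{|T|+1}\Big\langle\delta\prod_{j\in T}\theta_{z_j}\Big\rangle,\qquad |\hat g_T|\le n_2p^{|T|+1}\tau_{|T|}.
\end{equation}

Let $Q[h]$ be the law under which the $N_S$ are independent Poisson variables, with means $w_{U+i}+h_U$ and $w_U-h_U$. The number of non-empty columns of $A$ is $\mathrm{Bin}(n_2,q)$ with $q\le\lambda$, and this law is within total variation distance $q$ of $\mathrm{Poisson}(n_2q)$ \citep{barbour}. Hence the laws of $N$ under $\prob_z$ and $\prob_{z^{(i)}}$ are within $\lambda$ of $Q[0]$ and $Q[g]$ respectively.

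\begin{lemma}\label{lem:red}
Let $\mathcal O$ be a function of $N$. Suppose that for each $i\in\calC_a$ there is a family $h$ such that $1+\chi^2(Q[h]\,\|\,Q[0])\le e^{\calJ}$, and the laws of $\mathcal O$ under $Q[h]$ and $Q[g]$ are within total variation distance $\Delta$. Then:
\begin{enumerate}
\item every estimator based on $\mathcal O$ satisfies
$\displaystyle\min_{i\in\calC_a}\prob_{z^{(i)}}\big(r(\hat z,z^{(i)})=0\big)\le\lambda+\Delta+\sqrt{e^{\calJ}/|\calC_a|}$;
\item the laws of $\mathcal O$ under $\prob_z$ and $\prob_{z^{(i)}}$ are within $2\lambda+\Delta+\sqrt{e^{\calJ}-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E_i=\{r(\hat z,z^{(i)})=0\}$. By Cauchy--Schwarz, $\prob_{z^{(i)}}(\mathcal E_i)\le\lambda+\Delta+(e^{\calJ}Q[0](\mathcal E_i))^{1/2}$. The events $\mathcal E_i$ are disjoint because $\calC_b\ne\emptyset$, and $Q[0]$ does not depend on $i$. Averaging over $i$ gives the first claim. The second follows from the triangle inequality and $d_{TV}\le\sqrt{\chi^2}$.
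\end{proof}

We apply the first claim to a labeling $z$ whose communities all have at least $\lfloor n_1/K\rfloor$ rows. It shows that exact recovery is impossible as soon as $\Delta\to0$ and $\calJ\le\frac12\log n_1$.

We now choose $h$. Given $R\ge2$ and an integer $s$ with $1\le s\le R+\lceil1/\gamma\rceil$, define $f$ and $h$ by
\begin{equation}\label{eq:split}
\hat f_T=\hat g_T\,\ind\{R\le|T|\le s\},\qquad h=g-f .
\end{equation}
If $s<R$, then $f=0$ and we can take $\Delta=0$. In general $f_U=0$ for $u>s$, and inversion with \eqref{eq:eps} and \eqref{eq:ghat} gives
\begin{equation}\label{eq:f}
|f_U|\lesssim\epsilon n_2p^{u+1},\qquad \sum_U|f_U|\le\sum_T2^{|T|}|\hat f_T|\lesssim\epsilon n_2p\lambda^R .
\end{equation}
Inversion also shows that $f_U-\hat f_U$ and $g_U-\hat g_U$ are $O(\lambda n_2p^{u+1})$. So for $t\in[0,1]$ and $u\le s$, the number $h_U+tf_U$ equals either $g_U$ or $tg_U$, up to $O(\lambda n_2p^{u+1})$. For $u>s$ it equals $g_U$. By \eqref{eq:w}, the laws $Q[h+tf]$ are therefore well defined, and their means $w^t_S$ satisfy
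\begin{equation}\label{eq:wt}
w^t_S\gtrsim n_2p^{|S|}\qquad\text{for }|S|\le s+1 .
\end{equation}

\begin{lemma}\label{lem:chi}
We have $\displaystyle\log\big(1+\chi^2(Q[h]\,\|\,Q[0])\big)\lesssim\sum_{j\notin[R,s]}\frac{(1+\alpha)^j}{j!}\,I_j$.
\end{lemma}

\begin{proof}
For Poisson laws with means $w+x$ and $w$, one has $1+\chi^2=e^{x^2/w}$. By \eqref{eq:w}, the left side is thus at most $4\sum_Uh_U^2\,\alpha^{u+1}/(n_2p^{u+1})$. Let $\tau'_j=\tau_j\ind\{j\notin[R,s]\}$. By inversion and Cauchy--Schwarz,
\[
h_U^2\le(n_2p^{u+1})^2\Big(\sum_{m\ge0}\frac{\lambda^m}{m!}\tau'_{u+m}\Big)^2\le(n_2p^{u+1})^2\,e^\lambda\sum_{m\ge0}\frac{\lambda^m}{m!}(\tau'_{u+m})^2 .
\]
There are at most $n_1^u/u!$ sets of size $u$. Sum over $U$ and use $\sum_{u+m=j}\alpha^u/(u!\,m!)=(1+\alpha)^j/j!$.
\end{proof}

We also need some elementary facts about shifts of a Poisson variable.

\begin{lemma}\label{lem:poi}
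Let $Z$ be Poisson with mean $w$, and let $|\varphi|\le1$.
\begin{enumerate}
\item $\E\varphi(Z+1)=\E[\varphi(Z)Z/w]$.
\item The first and second differences of $k\mapsto\E\varphi(Z+k)$ are at most $w^{-1/2}$ and $2/w$ in absolute value.
\item $\E\varphi((Z-1)_+)=\E[\varphi(Z)D(Z)]$, where $D(Z)=\frac w{Z+1}+\ind\{Z=0\}$ has mean $1$ and variance at most $5/w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two identities follow from the form of the Poisson weights. The first difference is at most $\E|Z/w-1|\le w^{-1/2}$. For the second, write $Z$ as a sum of two independent Poisson variables of mean $w/2$ and apply this bound twice. Finally,
\[
\frac1{(Z+1)^2}\le\frac1{(Z+1)(Z+2)}+\frac3{(Z+1)(Z+2)(Z+3)},
\]
so $\E D(Z)^2\le1+3/w+(2w+1)e^{-w}\le1+5/w$.
\end{proof}

\subsection{A smoothing argument for the similarity matrix}

\begin{lemma}\label{lem:smooth}
Let $R=2$, $s\ge2$ and $n_2p\ge1$. The laws of $AA^\top$ under $Q[h]$ and $Q[g]$ are within total variation distance $C\sqrt\Gamma$, where
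\[
\Gamma=\epsilon^2\lambda\Big(1+\frac{n_1}{n_2p}\Big)^{s-1}.
\]
\end{lemma}

\begin{proof}
Let $J_S=\ind_S\ind_S^\top$, so that $AA^\top=G:=\sum_SN_SJ_S$. Fix a function $\varphi$ on integer matrices with $|\varphi|\le1$. All expectations below are under $Q[h+tf]$. Differentiating the Poisson weights gives
\begin{equation}\label{eq:der}
\frac{\mathrm d}{\mathrm dt}\E\varphi(G)=\sum_Uf_U\,\E\big[\varphi(G+J_{U+i})-\varphi(G+J_U)\big].
\end{equation}
It is enough to bound this by $C\sqrt\Gamma$ for each $t\in[0,1]$.

\paragraph{Step 1. Imitating a column.} The key identity is
\begin{equation}\label{eq:key}
J_{U+i}=J_U+\sum_{j\in U}\big(J_{\{i,j\}}-J_{\{j\}}\big)+(1-u)J_{\{i\}} .
\end{equation}
It says that attaching $i$ to a column has the same effect on $G$ as changing a few columns of degree one and two.

Write $G=G'+N_{\{i\}}J_{\{i\}}$ and $\varphi_k=\E[\varphi(G+kJ_{\{i\}})\mid G']$. For $j\ne i$, split $N_{\{j\}}$ into independent Poisson variables $N_j'$ and $N_j''$ with equal means. Define
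\[
X_j=\frac{N_{\{i,j\}}}{w^t_{\{i,j\}}}\,D(N_j''),\qquad Y_\emptyset=1,\qquad Y_{\{j\}}=\frac{N_j'}{\E N_j'},\qquad Y_U=\frac{N_U}{w^t_U}\quad(2\le u\le s),
\]
and $X^U=\prod_{j\in U}X_j$. The variables $X_j$ and $Y_U$ are independent and have mean $1$. By \eqref{eq:wt}, Lemma \ref{lem:poi} and $n_2p\ge1$,
\begin{equation}\label{eq:var}
\Var X_j\lesssim\frac1{n_2p^2},\qquad\Var Y_U\lesssim\frac1{n_2p^u}.
\end{equation}
By \eqref{eq:key} and Lemma \ref{lem:poi},
\[
\E\varphi(G+J_U)=\E[\varphi_0Y_U],\qquad \E\varphi(G+J_{U+i})=\E[\varphi_{1-u}Y_UX^U]+O(e^{-cn_2p}).
\]
The error comes from the event that $N_j''=0$ for some $j\in U$. By \eqref{eq:f}, its total contribution to \eqref{eq:der} is $O(\epsilon\lambda^2n_2p\,e^{-cn_2p})=O(\epsilon\lambda^2)$. Put $\Phi_u=\sum_{|U|=u}f_UY_UX^U$. Up to this error, \eqref{eq:der} equals
\[
\underbrace{\E\Big[\varphi_0\sum_Uf_UY_U(X^U-1)\Big]}_{(T1)}
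+\underbrace{\sum_{u=0}^s\E\big[(\varphi_{1-u}-\varphi_0)(\Phi_u-\E\Phi_u)\big]}_{(T2)}
+\underbrace{\sum_{u=0}^s\E[\varphi_{1-u}-\varphi_0]\,\E\Phi_u}_{(T3)} .
\]

\paragraph{Step 2. The term $(T1)$.} Expand $X^U-1=\sum_{\emptyset\ne T\subseteq U}\prod_{j\in T}(X_j-1)$. These products are orthogonal to each other and independent of the $Y_U$. Hence
\begin{equation}\label{eq:orth}
(T1)^2\le\sum_{T\ne\emptyset}\Big(\hat f_T^2+\sum_{U\supseteq T}f_U^2\Var Y_U\Big)\prod_{j\in T}\Var X_j .
\end{equation}
Let $|T|=k\le s$. Then $\hat f_T=0$ if $k=1$, and $|\hat f_T|\le\epsilon n_2p^{k+1}$ otherwise. By \eqref{eq:f} and \eqref{eq:var}, the inner sum is $O(\epsilon^2n_2p^{k+2})$. There are at most $n_1^k$ such sets $T$, so
\[
(T1)^2\lesssim\epsilon^2\sum_{k=2}^sn_2^2p^2\Big(\frac{n_1}{n_2}\Big)^k+\epsilon^2\sum_{k=1}^sn_2p^2\Big(\frac{n_1}{n_2p}\Big)^k\lesssim\epsilon^2\lambda^2+\Gamma\lesssim\Gamma .
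\]

\paragraph{Step 3. The term $(T2)$.} The variance of $\Phi_u$ has the same expansion as the right side of \eqref{eq:orth}, restricted to $|U|=u$, with two changes. First, $\hat f_T$ is replaced by $\sum_{U\supseteq T,\,|U|=u}f_U$. This is still $O(\epsilon n_2p^{k+1})$, but it need not vanish for $k=1$, which adds $O(\epsilon^2n_2p\lambda)$. Second, $T=\emptyset$ adds at most $\sum_Uf_U^2\Var Y_U\lesssim\epsilon^2n_2p^2$. Thus
\[
\Var\Phi_u\lesssim\Gamma+\epsilon^2n_2p\lambda\lesssim n_2p\,\Gamma .
\]
Lemma \ref{lem:poi} gives $|\varphi_{1-u}-\varphi_0|\lesssim(n_2p)^{-1/2}$, so $|(T2)|\lesssim\sqrt\Gamma$.

\paragraph{Step 4. The term $(T3)$.} By Lemma \ref{lem:poi}, $\varphi_{1-u}-\varphi_0=(1-u)(\varphi_1-\varphi_0)+O(1/(n_2p))$. The linear part cancels, because
\[
\sum_u(1-u)\E\Phi_u=\sum_U(1-|U|)f_U=\hat f_\emptyset-\sum_{j\ne i}\hat f_{\{j\}}=0 .
\]
By \eqref{eq:f}, the remainder is $O(\epsilon\lambda^2)$. Since $\epsilon\lambda^2\le\sqrt\Gamma$, the lemma follows.
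\end{proof}

\subsection{Proof of Theorem \ref{thm:gram}}

Take $R=2$. We claim that Lemma \ref{lem:red} applies to $AA^\top$ with
\begin{equation}\label{eq:claim}
\calJ\lesssim I_0+I_1+\lambda,\qquad\Delta\lesssim\sqrt\lambda .
\end{equation}
If $n_2p<1$, take $s=1$. Then $\Delta=0$ and $I_j\le\lambda$ for $j\ge2$, so Lemma \ref{lem:chi} gives \eqref{eq:claim}.

Otherwise, let $s$ be the smallest positive integer with $\lambda^s\le\max(\epsilon^2,1/n_2)$. Assumption \ref{ass:dim} gives $s\le\lceil1/\gamma\rceil$. For $j>s$, by \eqref{eq:eps},
\[
I_j\le n_2p\lambda^{s+1}\epsilon^2\le d\epsilon^4+\lambda\lesssim I_1+\lambda ,
\]
so Lemma \ref{lem:chi} gives the bound on $\calJ$. If $s=1$, then $\Delta=0$. If $s\ge2$, then $\epsilon^2<\lambda^{s-1}$ by minimality. Moreover, $n_2\ge n_1^2$ implies $n_1/(n_2p)\le1/\lambda$. Thus $\Gamma\le2^{s-1}\lambda$, and Lemma \ref{lem:smooth} completes the proof of \eqref{eq:claim}.

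For $c_1$ small enough we get $\calJ\le\frac12\log n_1$, which proves the first part.

For the second part, note that \eqref{eq:claim} and Lemma \ref{lem:red}(2) do not use the sizes of the row communities. So changing one label changes the law of $AA^\top$ by $o(1)$ in total variation, uniformly in $z$ and $i$. Encode the labels by $\pm1$. Conditioning on all labels except $z_i$ gives $\E[\hat z_i\hat z_jz_iz_j]=o(1)$, uniformly over $i\ne j$. Hence $\E(\hat z^\top z)^2=o(n_1^2)$. We conclude from $r(\hat z,z)=\frac12(1-|\hat z^\top z|/n_1)$. \qed

\begin{remark}\label{rem:32}
Let $n_2\asymp n_1^\beta$ with $3/2<\beta<2$. Take \eqref{eq:ex} with $L=3$, $\lambda=n_1^{-\nu}$ and $\xi^2=n_1^{1-\beta+7\nu/2}$, for a small $\nu>0$. Then $I_2\asymp n_1^{\nu/2}$, so Algorithm \ref{alg} with $R=3$ achieves exact recovery. On the other hand, $I_0=0$, $I_1\asymp n_1^{1-\beta+5\nu}$, and $I_j\lesssim n_1^{-\nu/2}$ for $j\ge3$. With $s=2$ we have $\Gamma\lesssim n_1^{3-2\beta+7\nu/2}$. So $\calJ$ and $\Delta$ tend to $0$, and the conclusion of Theorem \ref{thm:gram}(2) holds.
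\end{remark}

\subsection{Proof of Theorem \ref{thm:full}}

\paragraph{Proof of 1.} Let $j\ge L$ and $k_1,\dots,k_j\in[K]$. The function $\prod_{m=1}^L(\theta_{k_m}-\theta_{k_m}(m))$ vanishes on $[L]$. Multiply it by $\delta\,\theta_{k_{L+1}}\cdots\theta_{k_j}$, expand, and average. This gives $\tau_j\le2^L\max_{j'<j}\tau_{j'}$. By induction, and since $\lambda\le1$,
\[
I_j\le4^{Lj}\max_{j'<L}I_{j'}\qquad\text{for all }j .
\]
Take $s=1$, so that $h=g$. Lemma \ref{lem:chi} gives $\calJ\lesssim\SNR_L$, and we conclude by Lemma \ref{lem:red} with $\mathcal O=N$ and $\Delta=0$.

\paragraph{Proof of 2.} Take $s=R+\lceil1/\gamma\rceil$. Then $I_j\le\lambda$ for $j>s$, so $\calJ\lesssim\SNR_R+\lambda$. It remains to show that $\Delta\to0$.

Now let $J_S$ be the vector with coordinates $\ind\{S'\subseteq S\}$, indexed by the sets $S'$ with $1\le|S'|\le R$. Then $G^{(R)}=\sum_SN_SJ_S$, and \eqref{eq:der} holds with $G^{(R)}$ in place of $G$. The vectors $J_{S'}$ with $1\le|S'|\le R$ form a unitriangular basis of the integer lattice. For $|S|\le s+1$, the expansion of $J_S$ in this basis involves only subsets of $S$, so it has a bounded number of bounded coefficients.

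Put $\Psi(v)=\E\varphi(G^{(R)}+v)$. By Lemma \ref{lem:poi}, independence and \eqref{eq:wt}, all pure and mixed second differences of $\Psi$ along basis vectors are $O(1/(n_2p^R))$. Let $\Lambda$ be the linear form that equals $\Psi(J_{S'})-\Psi(0)$ at each basis vector. Then
\[
\Psi(J_S)=\Psi(0)+\Lambda(J_S)+O\big(1/(n_2p^R)\big)\qquad\text{for }|S|\le s+1 .
\]
The vector $\sum_Uf_U(J_{U+i}-J_U)$ is zero: its coordinate at $T+i$ is $\hat f_T=0$, since $|T|<R$, and its other coordinates vanish trivially. So $\Lambda$ does not contribute to \eqref{eq:der}, and \eqref{eq:f} gives
\[
\Delta\lesssim\frac{\epsilon n_2p\lambda^R}{n_2p^R}=\epsilon\lambda n_1^{R-1}.
\]
By \eqref{eq:eps}, $\epsilon^4\lesssim I_1/d\lesssim n_1^{-4R}\log n_1$. Hence $\Delta\to0$. \qed

\section{Analysis of the algorithm}

\subsection{Proof of Theorem \ref{thm:alg}}

With probability $1-o(1)$, each set $W_m\cap\calC_k$ has at least $cn_1$ rows. We condition on such a split and consider one pair $(V,V')$. The matrix $B^*=\E B$ has entries $n_2p^2\av{\theta_{z_i}\theta_{z_{i'}}}$. For $\bm\in[K]^j$, put
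\[
\mu_a(\bm)=n_2p^{j+1}\sum_{(i_1,\dots,i_j)\in V(\bm)}\av{\theta_a\theta_{z_{i_1}}\cdots\theta_{z_{i_j}}} .
\]
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:conc}
With probability $1-o(1)$:
\begin{enumerate}
\item $\|B-B^*\|\lesssim\sqrt{d\log n_1}+\log n_1$;
\item $|F_i(\bm)-\mu_{z_i}(\bm)/\sigma_j|\le C_2\sqrt{\log n_1}$ for all $i\notin V\cup V'$, $j<R$ and $\bm\in[K]^j$.
\end{enumerate}
\end{lemma}

We work on this event. The constants below do not depend on $C_1$.

\paragraph{Step 1. The reference groups approximate the profiles.} Since $B^*$ has rank at most $K$, we have $\|\hat B-B^*\|_F\le2\sqrt{2K}\,\|B-B^*\|$. Let $H$ be the orthogonal projection that averages over each $V_m$. The matrix $B^*$ has at most $K$ distinct rows, so the $k$-means guarantee gives $\|\hat B-H\hat B\|_F\lesssim\|\hat B-B^*\|_F$. Therefore
\begin{equation}\label{eq:proj}
\|B^*-HB^*\|_F\lesssim\sqrt{d\log n_1}+\log n_1 .
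\end{equation}
For each $k$, choose $m(k)$ with $|V_{m(k)}\cap\calC_k|\gtrsim n_1$. The map $k\mapsto m(k)$ need not be injective. Let $\bar\theta_k$ be the average of $\theta_{z_i}$ over $i\in V_{m(k)}$, and let $e_k=\bar\theta_k-\theta_k$. For each $k'$, at least $cn_1^2$ entries of $HB^*-B^*$ equal $n_2p^2\av{e_k\theta_{k'}}$. Setting $\eta=\sqrt{(\log n_1)/d}$, we obtain
\begin{equation}\label{eq:e}
|\av{e_k\theta_{k'}}|\lesssim\eta,\qquad\av{e_k^2}\lesssim\eta .
\end{equation}
The first bound follows from \eqref{eq:proj} if $d\ge\log n_1$, and is trivial otherwise. The second follows from the first, because $e_k$ is a difference of two convex combinations of profiles.

\paragraph{Step 2. The centres are separated.} Fix $a\ne b$, and let $j<R$ maximize $I_j(a,b)$. Then $I_j\ge I_1$ and $I_j\ge(C_1/R)\log n_1$. For $C_1\ge R$ this implies $\sigma_j^2\le2n_2p\lambda^j$, since $\tau_j\le1$. Let $k_1,\dots,k_j$ attain the maximum in \eqref{eq:I}, and put
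\[
\zeta=\big|\av{\delta\,(\bar\theta_{k_1}\cdots\bar\theta_{k_j}-\theta_{k_1}\cdots\theta_{k_j})}\big| .
\]
If $j=0$, then $\zeta=0$. If $j=1$, then $\zeta\lesssim\eta$ by \eqref{eq:e}, so $n_2p\lambda\zeta^2\lesssim\log n_1$. If $j\ge2$, we replace the factors one at a time and use \eqref{eq:e} and \eqref{eq:eps} to get $\zeta^2\lesssim\epsilon^2\eta\lesssim\tau_1\eta$. Hence
\[
n_2p\lambda^j\zeta^2\lesssim d\tau_1\eta=\sqrt{I_1\log n_1}.
\]
In all cases $n_2p\lambda^j\zeta^2\lesssim I_j/\sqrt{C_1}$. So $\zeta\le\tau_j/2$ when $C_1$ is large enough.

Take $\bm=(m(k_1),\dots,m(k_j))$. The sum of $\av{\delta\theta_{z_{i_1}}\cdots\theta_{z_{i_j}}}$ over the whole product $V_{m_1}\times\dots\times V_{m_j}$ equals $|V_{m_1}|\cdots|V_{m_j}|\,\av{\delta\bar\theta_{k_1}\cdots\bar\theta_{k_j}}$. Its absolute value is at least $cn_1^j\tau_j$. The tuples with a repeated row contribute at most $j^2n_1^{j-1}\tau_j$. Consequently,
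\[
\frac{|\mu_b(\bm)-\mu_a(\bm)|}{\sigma_j}\gtrsim\frac{n_2p\lambda^j\tau_j}{\sigma_j}\gtrsim\sqrt{I_j}\gtrsim\sqrt{C_1\log n_1}.
\]

\paragraph{Step 3. Conclusion.} For $C_1$ large enough, the last bound exceeds $4C_2\sqrt{\log n_1}$. By Lemma \ref{lem:conc}, all distances between vectors $F_i$ within a community are then smaller than all distances between communities. So single linkage returns the true partition of $[n_1]\setminus(V\cup V')$. This holds for both pairs $(V,V')$, and $W_5$ meets every community, so the merged partition is exact. \qed

\subsection{Proof of Corollary \ref{cor:start}}

Note that $M=d\lambda^2$. For every pair and every $j\ge2$, \eqref{eq:eps} gives
\begin{equation}\label{eq:higher}
I_j\le d\lambda\epsilon^2\lesssim\sqrt{MI_1}.
\end{equation}
Applying this to the pair that attains $\SNR_2$ yields $\SNR_L\le\SNR_2+C\sqrt{M\,\SNR_2}$. If $L=2$, then $\SNR_L=\SNR_2$. The first part now follows from Theorem \ref{thm:alg}.

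For the second part, take \eqref{eq:ex} with $L=3$ and put $x=d\xi^4$. By \eqref{eq:exsnr}, $\SNR_2\asymp x$ and $\SNR_3\gtrsim\sqrt{Mx}$. If $M/\log n_1\to\infty$, choose $x=M^{-1/2}\log^{3/2}n_1=o(\log n_1)$. If $M/\log^2n_1\to\infty$, choose instead $x=M^{-1/2}\log n_1=o(1)$. In both cases $\xi\to0$, since $d\ge M$, and $\sqrt{Mx}/\log n_1\to\infty$. Apply Theorems \ref{thm:gram} and \ref{thm:alg}. \qed

\subsection{Proof of Corollary \ref{cor:loss}}

Let $t=p_2/p_L\ge1$, and consider a pair with $I_0+I_1=\log n_1$ at $p=p_2$. At $p=p_L$, this pair has $I_0+I_1\le t^{-1}\log n_1$ and $I_1\le t^{-2}\log n_1$. Also $M=\kappa\lambda^4\log n_1\le\kappa t^{-4}\log n_1$, because $n_1p_2\le1$. By \eqref{eq:higher},
\[
\log n_1=\SNR_L\le\big(t^{-1}+C\sqrt\kappa\,t^{-3}\big)\log n_1 ,
\]
so $t\lesssim\kappa^{1/6}$.

For the example, take \eqref{eq:ex} with $L=3$ and $\xi^2=\kappa^{\nu-1/2}$. Since $d=\kappa\lambda^2\log n_1$, \eqref{eq:exsnr} gives $n_1p_2\asymp\kappa^{-\nu}$ and $n_1p_3\lesssim\kappa^{-1/6-\nu/3}$. Hence $p_2/p_3\gtrsim\kappa^{1/6-2\nu/3}$. As $\kappa\ge n_2^{1/3}$, Assumption \ref{ass:dim} holds with $\gamma=\nu/4$. \qed

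\appendix
\section{Concentration inequalities}

We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Let $Z_l$ be independent centred $m\times m'$ matrices with $\|Z_l\|\le b$, and suppose that $\|\sum_l\E Z_lZ_l^\top\|$ and $\|\sum_l\E Z_l^\top Z_l\|$ are at most $v$. Then
\[
\prob\Big(\big\|\textstyle\sum_lZ_l\big\|\ge t\Big)\le(m+m')\exp\Big(-\dfrac{t^2/2}{v+bt/3}\Big).
\]
The case $m=m'=1$ is the scalar inequality.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The degree $\deg$ of a column satisfies $\prob(\deg\ge k)\le\lambda^k/k!$. With $k_0=\lceil2/\gamma\rceil$, this gives
\[
n_2\,\E\big[\deg^R\ind\{\deg>k_0\}\big]\lesssim n_2\lambda^{k_0+1}\le1/n_2 .
\]
Suppose that we replace the columns of degree larger than $k_0$ by zero. With probability $1-o(1)$ nothing changes, and the expectations of $B$ and of the sums $M_a(\bm)$ below move by $o(1)$. We apply Bernstein's inequality to these truncated sums.

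\paragraph{Proof of 1.} We have $B=\sum_lx_lx_l'^\top$, where $x_l$ and $x_l'$ are the restrictions of column $l$ to $V$ and $V'$. The truncated summands have norm at most $k_0$. The matrix $\E[\|x_l'\|^2x_lx_l^\top]$ has non-negative entries and row sums at most $\lambda p(1+\lambda)$. The same holds with $x_l$ and $x_l'$ exchanged. So we can take $v=2d$ and $b=2k_0$, which gives the claim.

\paragraph{Proof of 2.} For a partition of $V$ and $\bm\in[K]^j$, put
\[
\psi_l(\bm)=\sum_{(i_1,\dots,i_j)\in V(\bm)}A_{i_1l}\cdots A_{i_jl},\qquad M_a(\bm)=\sum_l\Pi_{ay_l}\psi_l(\bm).
\]
For a deterministic partition, $\E M_a(\bm)=\mu_a(\bm)\le\sigma_j^2$. The truncated summands are independent and lie in $[0,pk_0^j]$, so their total variance is $O(p\sigma_j^2)$. Apply Bernstein's inequality with failure probability $K^{-2n_1}$, and take a union bound over the at most $K^{n_1}$ partitions. With probability $1-o(1)$, for all partitions and all $a$, $j$ and $\bm$,
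\begin{equation}\label{eq:unif}
|M_a(\bm)-\mu_a(\bm)|\lesssim\sqrt{n_1p}\,\sigma_j+n_1p+1\lesssim\sigma_j,\qquad\max_l\psi_l(\bm)\le k_0^j .
\end{equation}

Now condition on $y$ and on the rows in $V\cup V'$. This determines whether \eqref{eq:unif} holds, and it determines the partition computed by the algorithm. For $i\notin V\cup V'$, the sum $\sigma_jF_i(\bm)=\sum_lA_{il}\psi_l(\bm)$ has conditionally independent terms and conditional mean $M_{z_i}(\bm)$. On \eqref{eq:unif}, its terms are at most $k_0^j$ and its variance is at most $k_0^jM_{z_i}(\bm)\lesssim\sigma_j^2$. So, except with probability $n_1^{-2}$, it is within $O(\sigma_j\sqrt{\log n_1}+\log n_1)=O(\sigma_j\sqrt{\log n_1})$ of its conditional mean. A union bound over $i$, $j$ and $\bm$, together with \eqref{eq:unif}, completes the proof.
\end{proof}

\end{document}
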